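\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\lm{\lambda}
\def\veps{\varepsilon}
\def\hmu{\widehat\mu}
\def\hz{\widehat z}
\def\cJ{\mathcal J}
\def\hJ{\widehat{\mathcal J}}
\def\cS{\mathcal S}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Short Proof of the Error Bound\\ for Joint Linear Trend Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Ahmed (2021) state two theorems on the $\ell_1$ trend filter, one on mean estimation and one on change point detection. We prove the estimation theorem in a few lines, for sub-Gaussian noise, with the stated tuning parameter and threshold and a smaller probability bound. The proof projects the residual vector and applies Markov's inequality. A second short argument gives the same rate without the hypothesis that the fit has few linear pieces, when the true pieces have comparable lengths and the tuning parameter is larger. The detection theorem cannot be proved, because it is false: under its assumptions the probability of exact recovery can tend to zero. We show that the same assumptions, with growing segments, do give an estimated kink of the correct sign near every true one.
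\end{abstract}

\noindent Keywords: Change point, Error bound, $\ell_1$ trend filtering, Projection, Sign consistency.

\section{Introduction}

The mean of a time series is often modeled by a few straight lines joined at unknown times. The $\ell_1$ trend filter of Kim {\it et al.} (2009) estimates the lines and the times together by solving one convex program. This paper concerns how accurate the resulting fit is, and how little is needed to prove it.

\subsection{Model assumptions and some background}

We observe
\begin{equation}\label{model}
y_t=\mu^0_t+\veps_t,\qquad 1\le t\le n,
\end{equation}
where $n\ge3$ and $\mu^0$ is continuous and piece-wise linear. For $\lm_n>0$, the linear trend filter (LTF) is
\begin{equation}\label{ltf}
\hmu=\argmin_{\mu\in\mathbb R^n}\Big\{\frac12\sum_{t=1}^n(y_t-\mu_t)^2+\lm_n\sum_{t=2}^{n-1}|\mu_{t+1}-2\mu_t+\mu_{t-1}|\Big\}.
\end{equation}

Theorem 1 of Gao and Ahmed (2021) bounds the root mean squared error of $\hmu$ by a multiple of $(\log n/n)^{1/2}$ when both $\mu^0$ and $\hmu$ have boundedly many pieces. Their proof, the only one we know, follows the treatment of piece-wise constant means by Harchaoui and L\'evy-Leduc (2010). It changes variables to slopes, compares two values of the objective, bounds the least eigenvalue of a cumulative sum design, estimates the expected supremum of a process, and applies the Borell--TIS inequality and a union bound. Our main purpose is to give a simpler proof. Of these steps, only the union bound remains.

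Bounds that do not restrict the fit are known for Gaussian noise, by considerably longer arguments. For $k$ true pieces of comparable lengths and suitable $\lm_n$, Guntuboyina {\it et al.} (2020) obtain a mean squared error of order $\{k\log(en/k)+k^4\}/n$, and Ortelli and van de Geer (2021) obtain $k\log(n/k)\log n/n$. We give a direct proof of the order $k\log n/n$. Those two papers are more general in other respects; for example, they cover higher order differences.

Theorem 2 of Gao and Ahmed (2021) asserts exact recovery of the kink points and their signs. Rojas and Wahlberg (2014) had argued heuristically, by viewing the dual variable as an integrated random walk, that exact recovery should not be expected. We give a rigorous counterexample to that theorem and prove an approximate version of it.

\subsection{Notations and Preliminaries}

A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. We often write $\lm$ for $\lm_n$.
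\begin{itemize}
\item $\Delta x_t=x_{t+1}-2x_t+x_{t-1}$, and $Dx=(\Delta x_t)_{2\le t\le n-1}$ for $x\in\mathbb R^n$. Vectors $z$ indexed by $\{2,\dots,n-1\}$ are extended by zero, so that $(D'z)_t=\Delta z_t$ for $1\le t\le n$.
\item A {\it kink} of $x$ is an index $t$ with $(Dx)_t\ne0$, and its sign is that of $(Dx)_t$. The kink sets of $\mu^0$ and $\hmu$ are $\cJ^0=\{t_1<\dots<t_{J^0}\}$ and $\hJ$.
\item $V(T)$ is the space of vectors whose kinks all lie in $T$. It has the basis $1$, $t$ and $(t-\tau)_+$, $\tau\in T$, so its dimension is $|T|+2$.
\item With $t_0=1$ and $t_{J^0+1}=n+1$, the true segments are $\{t_{j-1},\dots,t_j-1\}$, $1\le j\le J^0+1$. Their least and greatest sizes are $b_{\min}$ and $b_{\max}$.
\item $a_n=\min_{t\in\cJ^0}|(D\mu^0)_t|$, and $h=\hmu-\mu^0$ is the estimation error.
\end{itemize}

\subsection{Structure of the paper}

Section 2 collects three deterministic facts about the LTF. Section 3 states the theorems and comments on their hypotheses. A discussion follows in Section 4, and Section 5 contains the proofs. The proof of the main result, Theorem \ref{thm-est}, needs only Lemma \ref{lem-res}.

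\section{Analytical properties of $\ell_1$ trend filter}

\subsection{Residual bound}

Call $z$ a {\it dual vector} for $x$ if $|z_t|\le\lm$ for all $t$ and $z_t=\lm\sgn(Dx)_t$ at each kink of $x$. The subgradients of $\lm\|Dx\|_1$ are the vectors $D'z$ for such $z$. The optimality condition for \eqref{ltf} is therefore
\begin{equation}\label{kkt}
\veps-h=y-\hmu=D'\hz\qquad\text{for a dual vector $\hz$ for $\hmu$.}
\end{equation}
Since $|\hz_{t+1}-2\hz_t+\hz_{t-1}|\le4\lm$, we obtain the following.

\begin{lemma}\label{lem-res}
$|\veps_t-h_t|\le4\lm$ for $1\le t\le n$.
\end{lemma}

\subsection{Dual vectors and local averages}

The next two lemmas serve only the complementary results. The first is a known property of proximal maps (Oymak and Hassibi, 2016).

\begin{lemma}\label{lem-dual}
If $z$ is any dual vector for $\mu^0$, then $\|h\|\le\|\veps-D'z\|$.
\end{lemma}

The second says that a weighted local sum of the fitted slope changes is close to a linear function of the data.

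\begin{lemma}\label{lem-test}
Let $m\ge1$ and $2m\le\tau\le n-2m+1$ be integers. There is a non-random vector $v\ge0$, supported on $|t-\tau|\le2m-2$, such that, with $u=D'v$,
\[
v_\tau\ge\tfrac23m^3,\qquad \tfrac23m^3\le\|u\|^2\le16m^3,\qquad |v'D\hmu-u'y|\le16\lm .
\]
\end{lemma}

\section{Asymptotic properties}

We use the noise assumption of Gao and Ahmed (2021).

\medskip
{\it (A1). The $\veps_t$ are i.i.d.\ with mean $0$ and variance $\sigma^2>0$, and $Ee^{s\veps_t}\le e^{\sigma^2s^2/2}$ for all real $s$.}

\subsection{Estimation consistency properties}

Their assumption on the mean is the following.

\medskip
{\it (A2). The number of linear pieces of $\mu^0$ is at most $J_{\max}$, that is, $|\cJ^0|<J_{\max}$.}

\begin{theorem}\label{thm-est}
Assume (A1) and (A2). Let $0<A<1$ and $B>2(1-A)^{-2}$, and suppose that
\[
\lm_n=16^{-1}\sigma A(BJ_{\max}\log n)^{1/2}n^{-1/2}-32^{-1/2}\sigma J_{\max}^{1/2}n^{-1/2}
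\]
is positive. Then
\[
P\Big(n^{-1/2}\|\hmu-\mu^0\|\ge\sigma(BJ_{\max}\log n/n)^{1/2},\ \ |\hJ|<J_{\max}\Big)\le n^{-1}\,n^{[1-B(1-A)^2/2]J_{\max}} .
\]
\end{theorem}

This contains Theorem 1 of Gao and Ahmed (2021), which has the factor $J_{\max}$ in place of $n^{-1}$. They assume $\lm_n>\lm_0$, where $\lm_0>0$ is a level above which the fit has at most $J_{\max}$ pieces. That hypothesis implies both $\lm_n>0$ and $|\hJ|<J_{\max}$. Because $\lm_0$ depends on the data, we write the restriction inside the probability. If it is taken to hold surely, as in their proof, their displayed inequality follows. Comment 1 below shows that it cannot be omitted.

For a larger tuning parameter no restriction on the fit is needed.

\begin{theorem}\label{thm-risk}
Assume (A1), (A2), $b_{\min}\ge2$ and $\lm_n\ge10\sigma b_{\max}^{3/2}(\log n)^{1/2}$. Then, for an absolute constant $C$,
\[
E\|\hmu-\mu^0\|^2\le CJ_{\max}\big(\sigma^2\log n+\lm_n^2/b_{\min}^3\big).
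\]
\end{theorem}

If $b_{\max}/b_{\min}$ is bounded, the smallest permitted $\lm_n$ gives $n^{-1}E\|\hmu-\mu^0\|^2=O(\sigma^2J_{\max}\log n/n)$. This is the rate of Theorem \ref{thm-est}.

\subsection{Sign consistency properties}

Let $\cS^n(\lm)$ be the event that $\hmu$ and $\mu^0$ have the same kinks with the same signs. Theorem 2 of Gao and Ahmed (2021) asserts that $P(\cS^n(\lm_n))\to1$ under (A1) and the following conditions.

\medskip
{\it (B1). $\lm_n\le2a_nb_{\min}$.}

{\it (B2). $a_n^2b_{\min}^3\to\infty$.}

{\it (B3). $\lm_n\to\infty$, and $\{2+\log(n-J^0)\}/\lm_n<28\delta/\sigma$ for a constant $0<\delta<1$.}

\medskip
\noindent There are two obstacles to this assertion.

\begin{theorem}\label{thm-neg}
Let the $\veps_t$ be independent $N(0,\sigma^2)$ variables.

(a) For every $\mu^0$, every $\lm>0$ and every integer $1\le K\le n/4$,
\[
P(|\hJ|<K)\le\frac{16K\lm}{\sigma\lfloor n/(4K)\rfloor^{3/2}} .
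\]

(b) If $\mu^0$ has exactly one kink, at $\tau\le(n-1)/2$, then
\[
P\big(\cS^n(\lm)\text{ holds for some }\lm>0\big)\le1/2 .
\]
\end{theorem}

\begin{example}
Take $\mu^0_t=(t-\lfloor n/3\rfloor)_+$, standard normal noise and $\lm_n=n^{1/2}$. Then $a_n=1$ and $b_{\min}\sim n/3$, so (A1) and (B1)--(B3) hold for large $n$. But part (a) with $K=2$ gives $P(\hJ=\cJ^0)=O(1/n)$, and so $P(\cS^n(\lm_n))\to0$.
\end{example}

The sign consistency theorem is therefore false. By part (b), it cannot be rescued in this example by a larger slope change or by another tuning parameter, even one chosen from the data. The following weaker statement is true.

\begin{theorem}\label{thm-sign}
Assume (A1) and $J^0\ge1$. Let $m$ be a positive integer with $2m\le b_{\min}$ and $a_nm^3\ge48\lm_n$. With probability at least $1-J^0\exp\{-a_n^2m^3/(288\sigma^2)\}$, every kink of $\mu^0$ is within distance $2m-2$ of a kink of $\hmu$ of the same sign.

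In particular, if (B1) and (B3) hold and $b_{\min}\to\infty$, this is true at distance $2b_{\min}^{2/3}$ with probability tending to one.
\end{theorem}

Theorem \ref{thm-sign} does not exclude additional estimated kinks. Lin {\it et al.} (2016) obtained screening results of this kind for the LTF from global $\ell_2$ rates, whereas our argument is local.

\subsection{Additional comments}

{\it Comment 1: The role of the restriction $|\hJ|<J_{\max}$.}

Take $\mu^0=0$, $J_{\max}=1$, and $\veps_t=\pm1$ with equal probabilities. Fix $A$ and $B$. For large $n$ we have $0<\lm_n<1/8$, so Lemma \ref{lem-res} gives $n^{-1/2}\|h\|\ge1/2$ for every sample. Hence the bound in Theorem \ref{thm-est} fails if the restriction is dropped. It also fails conditionally on the restriction, which holds for the two constant samples. This is why the theorem must be read as a bound on the joint event.

Moreover, for Gaussian noise and fixed $A$, $B$ and $J_{\max}$, Theorem \ref{thm-neg}(a) shows that the restriction has probability tending to zero at the prescribed $\lm_n$. Consistency of the LTF thus does not follow from Theorem \ref{thm-est} alone. It requires a result such as Theorem \ref{thm-risk}.

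\medskip
\noindent{\it Comment 2: The gap in the sign consistency argument.}

Away from the true kinks, Gao and Ahmed (2021) check that second differences of the noise are at most a multiple of $\lm$. Condition \eqref{kkt} instead requires double partial sums of the residuals to be at most $\lm$. On a segment of length $L$ these fluctuate on the scale $\sigma L^{3/2}$. Their conclusion that the irrepresentable condition is unnecessary rests on the same theorem and so is unsupported. Theorem \ref{thm-neg}(b) is in fact an explicit instance of the usual argument for its necessity (Zhao and Yu, 2006; Wainwright, 2009), which Qian and Jia (2012) applied to piece-wise constant means.

\section{Discussion}

The proof of Theorem \ref{thm-est} rests on two facts: the error is close to the noise, and it lies in one of a small number of low-dimensional spaces. Its tools are standard. The union bound over kink sets is that of Harchaoui and L\'evy-Leduc (2010) and Gao and Ahmed (2021). Projection onto a space of active variables is familiar from LASSO theory (Tibshirani and Taylor, 2011; Dalalyan {\it et al.}, 2017). Linearizing a squared norm with an auxiliary Gaussian vector is classical; see Hsu {\it et al.} (2012).

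The simplification comes from projecting the residual instead of comparing objective values. It also avoids two defects of the original proof. That proof applies a Gaussian inequality under a sub-Gaussian assumption, and its last step uses a threshold twice the stated one.

Theorem \ref{thm-risk} starts from Lemma \ref{lem-dual}, as do Guntuboyina {\it et al.} (2020), and interpolates the signs of the kinks segment by segment, as do Ortelli and van de Geer (2021). Our interpolant is built from running averages of the realized noise rather than from a deterministic envelope, which saves a logarithm. Its tuning parameter depends on $\sigma$ and $b_{\max}$, and we do not treat data-driven choices.

\section{Technical proofs}

For a fixed vector $u\ne0$, (A1) gives $Ee^{u'\veps}\le e^{\sigma^2\|u\|^2/2}$. Hence $P(u'\veps\ge x)\le\exp\{-x^2/(2\sigma^2\|u\|^2)\}$ for $x\ge0$.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm-est}}

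\noindent By scaling, take $\sigma=1$. Put $K=J_{\max}$ and $R=(BK\log n)^{1/2}$, so that
\[
0<16\lm\sqrt n=AR-\sqrt{8K}.
\]
Thus $K\le A^2R^2/4$, and Lemma \ref{lem-res} gives $\|h-\veps\|\le4\lm\sqrt n\le AR/4$.

Suppose $\|h\|\ge R$ and $|\hJ|<K$. Then $h$ lies in one of the spaces $V(T\cup\cJ^0)$ with $|T|<K$. There are at most $n^{K-1}$ of these, each of dimension at most $2K$. If $\Pi$ is the orthogonal projection onto one that contains $h$, then
\[
R\le\|\Pi h\|\le\|\Pi\veps\|+AR/4,\qquad\text{so}\qquad \|\Pi\veps\|^2\ge(1-A/2)R^2 .
\]

Now fix any one of these projections, and let $g\sim N(0,(1-A)I_n)$ be independent of $\veps$. Integrating $e^{g'\Pi\veps}$ in the two possible orders gives
\[
Ee^{(1-A)\|\Pi\veps\|^2/2}=Ee^{g'\Pi\veps}\le Ee^{\|\Pi g\|^2/2}=A^{-\operatorname{rank}(\Pi)/2}\le e^{K(1-A)/A}\le e^{A(1-A)R^2/4},
\]
where we used $\log(1/A)\le(1-A)/A$. By Markov's inequality,
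\[
P\big(\|\Pi\veps\|^2\ge(1-A/2)R^2\big)\le e^{-(1-A)^2R^2/2}=n^{-BK(1-A)^2/2}.
\]
Summing over the at most $n^{K-1}$ projections proves the theorem. $\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem-dual}}

\noindent We have $\hz'D\hmu=\lm\|D\hmu\|_1\ge z'D\hmu$, and likewise $z'D\mu^0\ge\hz'D\mu^0$. So $\hz'Dh\ge z'Dh$, and \eqref{kkt} gives
\[
\|h\|^2=h'(\veps-D'\hz)\le h'(\veps-D'z)\le\|h\|\,\|\veps-D'z\|.\qquad\Box
\]

\bigskip
\noindent{\bf Proof of Theorem \ref{thm-risk}}

\noindent We construct a dual vector for $\mu^0$, one segment at a time. Relabel a true segment as $1,\dots,L$. Let $c$ and $\tilde c$ be the signs of the kinks at $1$ and $L+1$, with $c=0$ for the first segment and $\tilde c=0$ for the last. For $1\le t,k\le L$, put
\[
S_k=\sum_{i=1}^k\veps_i,\qquad M_t=\max_{t\le i\le L}\frac{|S_i|}{i},\qquad G_k=\sum_{i=1}^kM_i .
\]
Then $G_k\ge|S_k|$. The averages $S_k/k$ form a reverse martingale, so Doob's $L^2$ inequality gives $EM_t^2\le4E(S_t/t)^2=4\sigma^2/t$.

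Let $\Omega$ be the event that $|S_k|\le\sigma(6k\log n)^{1/2}$ for all $k$ in all segments, and that the same holds for the sums started from the right ends. There are $2n$ sums in all, so $P(\Omega^c)\le4n^{-2}$. On $\Omega$ we have $2G_L\le4\sigma(6L\log n)^{1/2}\le\lm/L$, and we define
\[
f_0=f_1=\lm c,\qquad f_{k+1}=f_k+S_k-cG_k\quad(1\le k\le L).
\]
Each increment has size at most $\lm/L$, and $c(f_{k+1}-f_k)\le0$. Hence $|f_k|\le\lm$ for all $k$. Also $\Delta f_t=\veps_t-cM_t$. On $\Omega^c$ we take $f\equiv\lm c$. In both cases
\[
|f_k|\le\lm,\qquad |f_{k+1}-f_k|\le\lm/L,\qquad |\veps_t-\Delta f_t|\le M_t+|\veps_t|1_{\Omega^c}.
\]
Reversing time gives $\tilde M_t$ and $\tilde f$ satisfying the same three bounds, with $\tilde f_L=\tilde f_{L+1}=\lm\tilde c$ and $E\tilde M_t^2\le4\sigma^2/(L+1-t)$.

Let $\psi(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This function is $\frac32$-Lipschitz and has a $6$-Lipschitz derivative. So $\eta_t=\psi((t-1)/(L-1))$ satisfies $|\eta_{t+1}-\eta_t|\le3/L$ and $|\Delta\eta_t|\le24/L^2$. Set
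\[
z_t=(1-\eta_t)f_t+\eta_t\tilde f_t,\qquad0\le t\le L+1 .
\]
Then $|z_t|\le\lm$, $z_0=z_1=\lm c$ and $z_L=z_{L+1}=\lm\tilde c$. The definitions on adjacent segments agree at their two common indices. In the original labels, the combined sequence vanishes at $0,1,n,n+1$, and it is a dual vector for $\mu^0$.

With $d=\tilde f-f$, the product rule for differences reads
\[
\Delta z_t=(1-\eta_t)\Delta f_t+\eta_t\Delta\tilde f_t+d_t\Delta\eta_t+\sum_{s=t\pm1}(\eta_s-\eta_t)(d_s-d_t).
\]
Since $|d_t|\le2\lm$ and $|d_{t\pm1}-d_t|\le2\lm/L$, we obtain
\[
|\veps_t-\Delta z_t|\le M_t+\tilde M_t+|\veps_t|1_{\Omega^c}+60\lm/L^2,\qquad1\le t\le L.
\]
Integrating the sub-Gaussian tail bound gives $E\veps_t^4\le16\sigma^4$, so $E(\veps_t^21_{\Omega^c})\le8\sigma^2/n$ by Cauchy--Schwarz. Square the last display, sum over all indices and apply Lemma \ref{lem-dual}. If $L_j$ denotes the size of the $j$th segment, the result is
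\[
E\|h\|^2\le32\sigma^2+4\sum_{j=1}^{J^0+1}\big\{8\sigma^2\log(eL_j)+3600\lm^2/L_j^3\big\},
\]
which implies the theorem. $\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem-test}}

\noindent Let $H_k=(m-|k|)_+$ for $k\in\mathbb Z$, and put $v_t=(H*H)_{t-\tau}$, where $*$ denotes convolution. Then $v\ge0$ has the required support, and
\[
v_\tau=\|H\|^2=(2m^3+m)/3\in[\tfrac23m^3,m^3].
\]
The sequence $\Delta H$ takes the values $1,-2,1$ at $-m,0,m$ and vanishes elsewhere. Therefore
\[
u_t=H_{t-\tau+m}-2H_{t-\tau}+H_{t-\tau-m}.
\]
This gives $\|u\|\le4\|H\|$ and $\|Du\|_1\le16$. The indices with $m\le|t-\tau|<2m$ contribute $2\sum_{k=1}^mk^2\ge\frac23m^3$ to $\|u\|^2$. Finally, by \eqref{kkt},
\[
|u'y-v'D\hmu|=|u'(y-\hmu)|=|\hz'Du|\le16\lm.\qquad\Box
\]

\bigskip
\noindent{\bf Proof of Theorem \ref{thm-neg}}

\noindent (a) Apply Lemma \ref{lem-test} with $m=\lfloor n/(4K)\rfloor$ at the points $\tau=(4j-2)m$, $1\le j\le K$. The $K$ vectors $v$ have disjoint supports. If $|\hJ|<K$, one of them satisfies $v'D\hmu=0$, and then $|u'y|\le16\lm$. Each $u'y$ is normal with variance at least $\frac23\sigma^2m^3$, so its density is at most $1/(2\sigma m^{3/2})$. Each of these $K$ events thus has probability at most $16\lm/(\sigma m^{3/2})$.

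(b) By symmetry, suppose the kink is positive. Put $r=n-\tau\ge\tau+1$, $\alpha=1/\{\tau(\tau+1)\}$ and $\beta=1/\{r(r-1)\}$, so that $\beta\le\alpha$. Define
\[
w_t=\alpha(3t-\tau-1)\quad(1\le t\le\tau),\qquad w_{\tau+k}=\beta(3k-2r-1)\quad(1\le k\le r).
\]
The formulas for $\sum k$ and $\sum k^2$ show that $w$ is orthogonal to $(\tau-t)_+$ and to $(t-\tau)_+$, and that its two parts sum to $1/2$ and $-1/2$. Hence $w\perp V(\{\tau\})$.

The vector $Dw$ is supported on $\{\tau,\tau+1\}$, and its two entries sum to $3(\beta-\alpha)$. Also $(Dw)_{\tau+1}=3\beta+w_\tau-w_{\tau+1}>0$, because $w_\tau>0>w_{\tau+1}$. If $\cS^n(\lm)$ holds, then $h\in V(\{\tau\})$ and $\hz_\tau=\lm$, so \eqref{kkt} gives
\[
w'\veps=\lm(Dw)_\tau+\hz_{\tau+1}(Dw)_{\tau+1}\le3\lm(\beta-\alpha)\le0 .
\]
The event $\{w'\veps\le0\}$ does not depend on $\lm$ and has probability $1/2$. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm-sign}}

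\noindent Apply Lemma \ref{lem-test} at a true kink $\tau$ of sign $c$. Since $2m\le b_{\min}$, the point $\tau$ is in the permitted range, and no other true kink lies in the support of $v$. Thus
\[
c\,v'D\hmu\ge c\,v'D\mu^0+c\,u'\veps-16\lm\ge\tfrac13a_nm^3+c\,u'\veps .
\]
As $\|u\|^2\le16m^3$, the right side is positive except with probability at most $\exp\{-a_n^2m^3/(288\sigma^2)\}$. When it is positive, $\hmu$ has a kink of sign $c$ in the support of $v$, because $v\ge0$. A union bound over $\cJ^0$ proves the first claim.

For the second, take $m=\lceil b_{\min}^{2/3}\rceil$ and $n$ so large that $b_{\min}\ge96$. Then $2m\le b_{\min}$, and (B1) gives
\[
a_nm^3\ge\lm_nb_{\min}/2\ge48\lm_n,\qquad a_n^2m^3\ge\lm_n^2/4 .
\]
Since $J^0\le n/2$, (B3) gives $\lm_n\ge\sigma(\log n)/28$. The failure probability is therefore at most $n\exp(-\gamma\log^2n)$ for an absolute constant $\gamma>0$, and it tends to zero. $\Box$

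\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. {\it Bernoulli} 23, 552--581.
\item Gao, X. and Ahmed, S. E. (2021). Joint linear trend recovery using $\ell_1$ regularization. arXiv:2104.14827.
\item Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. {\it Ann. Statist.} 48, 205--229.
\item Harchaoui, Z. and L\'evy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. {\it J. Amer. Statist. Assoc.} 105, 1480--1493.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. {\it Electron. Commun. Probab.} 17, no.~52.
\item Kim, S.-J., Koh, K., Boyd, S. and Gorinevsky, D. (2009). $\ell_1$ trend filtering. {\it SIAM Review} 51, 339--360.
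\item Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.
\item Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. {\it Ann. Statist.} 49, 2755--2773.
\item Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. {\it Found. Comput. Math.} 16, 965--1029.
\item Qian, J. and Jia, J. (2012). On pattern recovery of the fused Lasso. arXiv:1211.5194.
\item Rojas, C. R. and Wahlberg, B. (2014). How to monitor and mitigate stair-casing in $\ell_1$ trend filtering. arXiv:1412.0607.
\item Tibshirani, R. J. and Taylor, J. (2011). The solution path of the generalized lasso. {\it Ann. Statist.} 39, 1335--1371.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory} 55, 2183--2202.
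\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. {\it J. Mach. Learn. Res.} 7, 2541--2563.
\end{list}

\end{document}
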